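# A Short Regret Proof for a Corrected Online Multi-Kernel Learner with Graph-Structured Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The OMKL-GF algorithm of Ghari and Shen (2020) learns from a dictionary of kernels while evaluating only a random subset in each round. We give a short, self-contained proof of its regret bound for a corrected algorithm, which averages the sampled predictions equally and uses importance-weighted gradient steps. We assume convex, bounded, Lipschitz losses, data fixed in advance, and node probabilities that do not depend on the current round's graph. The proof uses one potential function and one scalar tail estimate, and it improves the failure probability. A correction is unavoidable: the inequality is false for the weight-renormalized prediction rule with two draws per round, and false for unweighted gradient steps even with one draw.

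## 1. Introduction

Multi-kernel learning (MKL) avoids committing to a single kernel in advance. Random features (Rahimi & Recht, 2007) make it practical online, as in the Raker algorithm of Shen et al. (2019), which updates every kernel in every round. OMKL-GF reduces this cost by sampling kernels through a bipartite graph. Its main guarantee is Theorem 2 of Ghari & Shen (2020). The published proof uses three auxiliary lemmas, an enumeration of the possible samples, and a uniform approximation theorem for random features.

**Contributions.**

1. We prove the bound for a corrected algorithm, for any number of kernels, graph nodes and draws, under the assumptions in the abstract. Three one-step inequalities give the regret in feature space (Lemma 1).
2. We replace the uniform approximation theorem by an elementary estimate (Theorem 2). No covering argument or union bound is needed, and the input dimension disappears from the exponent.
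3. We show that neither correction can simply be dropped (Proposition 3). Thus we do **not** prove the theorem for the original algorithm, for which it is false in general.

Appendices A and B contain the whole proof of the bound. The counterexamples in Appendix C are independent of them.

**Related work.** The one-step estimates are the standard ones for Exp3 (Auer et al., 2002) and online gradient descent (Zinkevich, 2003). Yang et al. (2012) combined them for kernel selection. With one node and one draw, our algorithm is their OKS in feature space, and Lemma 1 is essentially the OKS bound as revised by Li & Liao (2022). Approximating a single comparator, rather than the whole kernel, follows Rahimi & Recht (2008). Our counterexamples use the known link between regret and non-conservative vector fields; see Hart & Mas-Colell (2001), Barakat et al. (2026) and Soleymani et al. (2026). Ghari & Shen (2021) study other feedback graphs, about which we make no claim.

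**The source text.** We worked from a copy of the source's supplement in which the displayed formulas were missing. The original rules and bound below are reconstructed from its prose, from Ghari & Shen (2021), and from recollection of the main text. We could not confirm whether the original gradient step is importance weighted, so we treat both possibilities. The counterexamples do not depend on the constants in the bound.

## 2. Problem Statement

Fix data $(x_t,y_t)_{t=1}^T$ with $x_t\in\mathbb R^d$, and a loss $\mathcal L(v,y)$ of the prediction $v$. The dictionary consists of $N$ standardized shift-invariant kernels
$$\kappa_n(x,x')=\mathbb E_{\psi\sim P_n}\cos\big(\psi^\top(x-x')\big),\qquad \sigma_n^2:=\mathbb E_{\psi\sim P_n}\|\psi\|^2 .$$
For each $n$, independent samples $\psi_1,\dots,\psi_D$ from $P_n$ define the features
$$z_n(x)=D^{-1/2}\big(\sin\psi_i^\top x,\ \cos\psi_i^\top x\big)_{i=1}^D .$$
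They satisfy
$$\|z_n(x)\|=1,\qquad z_n(x)^\top z_n(x')=\frac1D\sum_{i=1}^D\cos\big(\psi_i^\top(x-x')\big). \tag{1}$$

Let $f_n^*=\sum_t\alpha_{n,t}\kappa_n(\cdot,x_t)$ minimize the cumulative loss over the reproducing kernel Hilbert space of $\kappa_n$, and put $C=\max_n\sum_t|\alpha_{n,t}|$. The regret of predictions $\hat f_t(x_t)$ is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,\mathcal L(\hat f_t(x_t),y_t)-\min_n\sum_{t=1}^T\mathcal L(f_n^*(x_t),y_t).$$
The expectation is over the learner's sampling, with the features held fixed.

## 3. Online MKL with Graph-Structured Feedback

The parameters are the number $J$ of selective nodes, the number $M$ of draws per node, step sizes $\eta,\rho>0$, and an exploration rate $\eta_e\in(0,1)$. Put $b=\lfloor\log_2J\rfloor$ and $\beta=\eta/2^b$.

Kernel $n$ has a vector $\theta_{n,t}$ and a weight $w_{n,t}$. Write
$$\hat f_{n,t}=\theta_{n,t}^\top z_n(x_t),\qquad \ell_{n,t}=\mathcal L(\hat f_{n,t},y_t),\qquad \bar w_{n,t}=\frac{w_{n,t}}{\sum_mw_{m,t}},$$
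and let $g_{n,t}$ be a subgradient of $\ell_{n,t}$ with respect to $\theta_{n,t}$.

**Algorithm 1 (corrected OMKL-GF).** Start from $\theta_{n,1}=0$ and $w_{n,1}=1$. In round $t$:

1. Using earlier rounds only, fix a distribution $p_t$ on the nodes with $p_{j,t}\ge\eta_e/J$.
2. Join each node $j\in\{1,\dots,J\}$ to $M$ kernels drawn independently from
$$\pi_{jn,t}=(1-\eta_e^j)\,\bar w_{n,t}+\eta_e^j/N .$$
3. Independently select a node from $p_t$. Let $n_1,\dots,n_M$ be its draws and $S_t$ the set they form. Kernel $n$ belongs to $S_t$ with probability
$$q_{n,t}=\sum_jp_{j,t}\big(1-(1-\pi_{jn,t})^M\big). \tag{2}$$
4. Predict
$$\hat f_t(x_t)=\frac1M\sum_{i=1}^M\hat f_{n_i,t}. \tag{3}$$
5. With $\hat\ell_{n,t}=\ell_{n,t}\mathbf 1\{n\in S_t\}/q_{n,t}$, update
$$w_{n,t+1}=w_{n,t}e^{-\beta\hat\ell_{n,t}},\qquad \theta_{n,t+1}=\theta_{n,t}-\rho\,\frac{\mathbf 1\{n\in S_t\}}{q_{n,t}}\,g_{n,t}. \tag{4}$$

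Ghari and Shen compute $p_t$ from the weights of each node's neighbors. Step 1 allows any such rule that does not look at the current draws. This restriction ensures that (2) is the inclusion probability, which their analysis also requires. It is vacuous for $J=1$.

In place of (3), the original algorithm predicts
$$\hat f_t(x_t)=\frac{\sum_{n\in S_t}w_{n,t}\hat f_{n,t}}{\sum_{n\in S_t}w_{n,t}}. \tag{5}$$
The two rules evaluate the same kernels, and they coincide for $M=1$.

The two readings of the original gradient step are the *weighted step*, which is (4) with $\rho=\eta$, and the *plain step*
$$\theta_{n,t+1}=\theta_{n,t}-\eta\,\mathbf 1\{n\in S_t\}\,g_{n,t}. \tag{6}$$

## 4. Regret Analysis

We use the following assumptions.

**(a1)** Each $\mathcal L(\cdot,y_t)$ is convex.

**(a2)** The iterates satisfy $\ell_{n,t}\in[0,1]$ and $\|g_{n,t}\|\le L$, and each $\mathcal L(\cdot,y_t)$ is $L$-Lipschitz on $[-C,C]$.

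**(a3)** The kernels are as in Section 2, and $\|x_t\|\le1$.

The target guarantee is the following. Let $n$ index the best kernel and let $\epsilon>0$. With probability at least $1-2^8(\sigma_n/\epsilon)^2e^{-D\epsilon^2/(4d+8)}$,
$$\mathrm{Reg}_T\le\frac{2^b\ln N}{\eta}+\frac{\eta NT}{2^{b+1}(1-\eta_e)}+\eta_eJT+\epsilon LCT+G. \tag{7}$$
Here, for the plain and weighted readings respectively,
$$G=\frac{NJ(1+\epsilon)C^2}{2\eta\eta_e^2}+\frac{\eta L^2T}{2}\qquad\text{or}\qquad G=\frac{(1+\epsilon)C^2}{2\eta}+\frac{\eta L^2NJT}{2\eta_e^2}.$$

We first compare with a fixed vector in feature space. Define
$$B_T=\frac{2^b\ln N}{\eta}+\frac{\eta NT}{2^{b+1}(1-\eta_e)}+\eta_eT+\frac{\rho L^2NJT}{2\eta_e^2}.$$

**Lemma 1.** *Under (a1) and (a2), for every realization of the features, every $n$ and every $\theta\in\mathbb R^{2D}$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\mathbb E\,\mathcal L(\hat f_t(x_t),y_t)-\sum_{t=1}^T\mathcal L(\theta^\top z_n(x_t),y_t)\le B_T+\frac{\|\theta\|^2}{2\rho}.$$

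*Proof.* See Appendix A.

**Theorem 2.** *Assume (a1)–(a3), let $n$ index the best kernel, and let $\epsilon>0$. With probability at least*
$$1-\frac{64\sigma_n^2}{D\epsilon^2}\,e^{-D\epsilon^2/8}$$
*over the features, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le B_T+\frac{C^2}{2\rho}+\epsilon LCT .$$

*Proof.* See Appendix B.

This failure probability is never larger than the one in (7). Taking $\rho=\eta\eta_e^2/(NJ)$ gives the first form of (7), term by term, and taking $\rho=\eta$ gives the second.

For fixed $N,J,L,C$, the first choice with $\eta=\epsilon=T^{-1/2}$ and $\eta_e=T^{-1/6}$ yields the rate $O(T^{5/6})$ reported for OMKL-GF. The second, with $\eta=T^{-3/4}$ and $\eta_e=\epsilon=T^{-1/4}$, yields $O(T^{3/4})$. In both cases $D$ must be at least of order $\epsilon^{-2}$ for the probability bound to be useful.

The next result shows why the algorithm had to change.

**Proposition 3.** *Let $N=3$, $J=1$ and $d=2$, and consider either*

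*(i) $M=2$ with prediction rule (5) and either gradient step, or*

*(ii) $M=1$ with the plain step (6).*

*For every $A>0$ and every function $H:(0,1)\to(0,\infty)$, there are $\eta,\eta_e\in(0,1)$ and an instance satisfying (a1)–(a3) with $L\le1$ such that*
$$\mathrm{Reg}_T>A\Big(\frac1\eta+\eta_eT\Big)+H(\eta_e)\Big(\frac{C^2}{\eta}+\eta T\Big). \tag{8}$$
*On this instance the regret depends on neither $D$ nor the sampled features.*

*Proof.* See Appendix C.

Taking $\epsilon$ small and then $D$ large shows that (7) fails in both cases, whatever its numerical constants. The proposition concerns the inequality. It does not determine the original algorithm's rate under a particular tuning such as $\eta=T^{-1/2}$.

## 5. Conclusion

Once the prediction and the gradient step are matched to the sampling distribution, the regret bound follows from one telescoping potential and one scalar tail estimate. The graph enters only through the law of a single draw and the inclusion probabilities. With renormalized predictions or unweighted gradient steps, the bound can fail.

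## A. Proof of Lemma 1

Consider the nonnegative potential
$$\Phi_t=\frac1\beta\ln\frac1{\bar w_{n,t}}+\frac{\|\theta_{n,t}-\theta\|^2}{2\rho}.$$
Fix a round, let $\mathbb E_t$ denote expectation given the earlier rounds, and drop the index $t$ where possible. Put $\bar\ell=\sum_m\bar w_m\ell_m$.

Each draw $n_i$ has law $\mu_m=\sum_jp_j\pi_{jm}$. Since $n_1\in S_t$, $\eta_e^j\le\eta_e$ and $\mu_m\ge p_1\pi_{1m}$,
$$q_m\ge\mu_m\ge\max\Big\{(1-\eta_e)\bar w_m,\ \frac{\eta_e^2}{NJ}\Big\}. \tag{9}$$

*Prediction.* By (9), the vector $\mu-(1-\eta_e)\bar w$ is nonnegative, and its entries sum to $\eta_e$. Convexity and $\ell_m\in[0,1]$ give
$$\mathbb E_t\,\mathcal L(\hat f_t(x_t),y_t)\le\sum_m\mu_m\ell_m\le\bar\ell+\eta_e. \tag{10}$$

*Weights.* We have $\mathbb E_t\hat\ell_m=\ell_m$ and $\mathbb E_t\hat\ell_m^2\le1/q_m$. Using $\ln u\le u-1$, then $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and then (9),
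$$\frac1\beta\,\mathbb E_t\ln\frac{\bar w_{n,t}}{\bar w_{n,t+1}}=\ell_n+\frac1\beta\,\mathbb E_t\ln\sum_m\bar w_me^{-\beta\hat\ell_m}\le\ell_n-\bar\ell+\frac{\beta N}{2(1-\eta_e)}. \tag{11}$$

*Parameters.* Expanding the square, then using convexity and (9),
$$\begin{aligned}\frac{\mathbb E_t\|\theta_{n,t+1}-\theta\|^2-\|\theta_{n,t}-\theta\|^2}{2\rho}&=g_n^\top(\theta-\theta_{n,t})+\frac{\rho\|g_n\|^2}{2q_n}\\&\le\mathcal L(\theta^\top z_n(x_t),y_t)-\ell_n+\frac{\rho L^2NJ}{2\eta_e^2}.\end{aligned} \tag{12}$$

When (10)–(12) are added, $\bar\ell$ and $\ell_n$ cancel:
$$\mathbb E_t\big[\mathcal L(\hat f_t(x_t),y_t)+\Phi_{t+1}-\Phi_t\big]\le\mathcal L(\theta^\top z_n(x_t),y_t)+\eta_e+\frac{\beta N}{2(1-\eta_e)}+\frac{\rho L^2NJ}{2\eta_e^2}.$$
Take expectations and sum over $t$. The lemma follows from $\Phi_{T+1}\ge0$ and $\Phi_1=\beta^{-1}\ln N+\|\theta\|^2/(2\rho)$. ∎

## B. Proof of Theorem 2

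Apply Lemma 1 to $\theta=\sum_s\alpha_{n,s}z_n(x_s)$, which has $\|\theta\|\le C$ by (1). If $C=0$ we are done. Otherwise put
$$e_t=\frac{\theta^\top z_n(x_t)-f_n^*(x_t)}{C},\qquad\bar e=\frac1T\sum_t|e_t|.$$
Both terms in the numerator lie in $[-C,C]$, so (a2) gives
$$\mathrm{Reg}_T\le B_T+\frac{C^2}{2\rho}+LCT\,\bar e .$$
It remains to bound $\Pr(\bar e>\epsilon)$. Since $\bar e\le2$, we may assume $\epsilon\le2$. Expectations are now over the features.

By (1), $e_t$ is the average of $D$ independent copies of $X=F(\psi)-\mathbb EF(\psi)$, where
$$F(\psi)=\frac1C\sum_s\alpha_{n,s}\cos\big(\psi^\top(x_t-x_s)\big).$$
We have $|F|\le1$, and $|F(\psi)-F(0)|\le2\|\psi\|$ by (a3). Hence $|X|\le2$ and $\mathbb EX^2\le\nu:=\min\{1,4\sigma_n^2\}$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ then gives $\mathbb Ee^{\pm\epsilon X/4}\le e^{\nu\epsilon^2/16}$.

Put $a=D\epsilon^2/16$ and $\varphi(u)=\cosh(D\epsilon u/4)-1$. By independence and $\nu\le1$,
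$$\mathbb E\varphi(e_t)\le e^{\nu a}-1\le\nu(e^a-1)\le2\nu\sinh a .$$
The function $\varphi$ is nonnegative, even, convex, and increasing on $[0,\infty)$. Also $\varphi(\epsilon)=\cosh4a-1=8\sinh^2a\cosh^2a$. Markov's and Jensen's inequalities yield
$$\Pr(\bar e>\epsilon)\le\frac{\frac1T\sum_t\mathbb E\varphi(e_t)}{\varphi(\epsilon)}\le\frac{\nu}{4\sinh a\cosh^2a}\le\frac{\nu}{ae^{2a}}\le\frac{64\sigma_n^2}{D\epsilon^2}e^{-D\epsilon^2/8},$$
where we used $\sinh a\ge a$ and $2\cosh a\ge e^a$. ∎

## C. Relationship with the Original OMKL-GF: Proof of Proposition 3

Rule (5) does not satisfy (10). For example, take $N=M=2$, $\bar w=(3/4,1/4)$ and $\eta_e\to0$. The first kernel then has mean coefficient $27/32$ rather than $3/4$. In the source, the role of (10) is played by the counting argument in its equations (57)–(62). We now show that this bias, and the bias of the plain step, can accumulate.

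### C.1. The instance

Let $x$ range over $\{0,\frac12\}^2$, and take
$$\kappa_n(x,x')=\cos\big(2\pi\xi_n^\top(x-x')\big),\qquad\xi_1=(1,0),\quad\xi_2=(0,1),\quad\xi_3=(1,1).$$
On these four points the functions $\chi_n=\kappa_n(\cdot,0)$ take values $\pm1$ and are orthogonal. Every sampled frequency is $\pm2\pi\xi_n$, so $z_n(x)=\chi_n(x)z_n(0)$. Thus $\theta_{n,t}=s_{n,t}z_n(0)$ for a scalar $s_{n,t}$, and kernel $n$ predicts $s_{n,t}\chi_n(x)$. The run depends on neither $D$ nor the features.

For a number $Y\ge2$ chosen below, let $\lambda=1/(3Y)$ and $\mathcal L(v,y)=\lambda|v-y|$, with labels in $\{-Y,0,Y\}$. Since $q_{n,t}\ge\eta_e/3$, for small $\eta$ every update changes $s_n$ by at most $Y$. When $|s_n|>Y$, the change is directed toward zero. Hence $|s_n|\le2Y$ always, and (a1)–(a3) hold with $L=\lambda$.

A *block of type $(i,u)$*, with $i\in\{1,2,3\}$ and $u=\pm1$, presents each of the four points once, with label $uY\chi_i(x)$. While $|s_n|<Y$, kernel $n$ has loss $\frac13-\lambda u\chi_i(x)\chi_n(x)s_n$ in such a block. The zero function has loss $\frac13$.

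### C.2. The small-step limit

Fix $\eta_e$ and $Y$. Track $s$ together with
$$h_{n,t}=\ln w_{n,t}+\frac{\eta(t-1)}3,\qquad R_t=\eta\sum_{t'<t}\Big(\mathcal L(\hat f_{t'}(x_{t'}),y_{t'})-\frac13\Big).$$
The vectors $\bar w$ and $q$ are smooth functions of $h$. Let $r_n(h)$ be the mean coefficient of kernel $n$ in (5). Let $a_n=q_n$ for the plain step and $a_n=1$ for the weighted step.

In a round of a block of type $(i,u)$, while all $|s_n|<Y$, the conditional mean increments of $s_n$, $h_n$ and $R$ are respectively
$$\eta\lambda u\chi_i\chi_na_n,\qquad\eta\lambda u\chi_i\chi_ns_n,\qquad-\eta\lambda u\chi_i\sum_n\chi_nr_ns_n .$$
Average over the four points and use orthogonality. In the time scale $\eta t$, this gives
$$\dot s_i=\lambda ua_i(h),\qquad\dot h_i=\lambda us_i,\qquad\dot R=-\lambda ur_i(h)s_i, \tag{13}$$
with all other coordinates constant.

Fix a finite schedule of types and durations for which the solution of (13), started at zero, keeps all $|s_n|<Y$. Implement a duration $\tau$ by $\lfloor\tau/(4\eta)\rfloor$ blocks. Then, as $\eta\to0$, the final value of $\mathbb ER$ converges to its value under (13).

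This is the standard fluid approximation (see Darling & Norris, 2008), and here is the argument. Stop the process when it leaves a small fixed tube around the solution. Each block increment is $O(\eta)$. Its conditional mean is $4\eta$ times the field (13), up to $O(\eta^2)$, and this field is Lipschitz in the tube. There are $O(1/\eta)$ blocks, so the martingale part has second moment $O(\eta)$. By Doob's and Gronwall's inequalities, the maximal distance from the solution tends to zero in probability. In particular, the probability of stopping tends to zero. Since $R$ is bounded uniformly in $\eta$, its expectation converges.

### C.3. The schedule

Along (13),
$$d(s_i^2/2)=a_i\,dh_i,\qquad dR=-r\cdot dh. \tag{14}$$
As long as all $s_i$ stay positive, the choice of types can steer $h$ along any axis-parallel path.

First, for $i=1,2,3$ in turn, use type $(i,+1)$ until $h_i=1$. On $[0,1]^3$ we have $1\ge a_i\ge1/(1+2e)>1/7$. Each of these moves therefore ends with $1/7\le s_i^2/2\le1$ and lasts at most $10/\lambda$. After the three moves, $R\ge-3$.

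Next let $\delta=1/100$. In the plane $h_3=1$, let $\Gamma$ be the counterclockwise square
$$(1,1)\to(1,1+\delta)\to(1-\delta,1+\delta)\to(1-\delta,1)\to(1,1).$$
Let $\Gamma'$ be the image of this path under exchange of $h_1$ and $h_2$. A *cycle* is $\Gamma$ followed by $\Gamma'$. By (14) and symmetry, a cycle changes each of $s_1^2/2$ and $s_2^2/2$ by $\oint_\Gamma a\cdot dh$, and it changes $R$ by $-2\oint_\Gamma r\cdot dh$.

We check below that $\oint_\Gamma a\cdot dh\ge0$ in each case, for all small $\eta_e$. A cycle has length $0.08$, so during $k$ cycles
$$\frac17-0.08\le\frac{s_i^2}2\le1+0.08k .$$
In particular $s_i>1/3$, so the cycles can be carried out. The whole schedule lasts at most $(30+k)/\lambda$.

### C.4. Case (i)

Write $\omega=\bar w$ and $\partial_i=\partial/\partial h_i$. For $M=2$ and $\eta_e=0$,
$$q_n=2\omega_n-\omega_n^2,\qquad r_n=\omega_n^2+\sum_{m\ne n}\frac{2\omega_n^2\omega_m}{\omega_n+\omega_m}.$$
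Differentiation gives
$$\partial_2q_1=-2(1-\omega_1)\omega_1\omega_2,\qquad\partial_2r_1=-2\omega_2r_1+\frac{2\omega_1^3\omega_2}{(\omega_1+\omega_2)^2},$$
and the same formulas hold with the indices $1$ and $2$ exchanged. Therefore
$$\partial_1q_2-\partial_2q_1=2\omega_1\omega_2(\omega_2-\omega_1),$$
$$\partial_2r_1-\partial_1r_2=\frac{2\omega_1\omega_2\omega_3(\omega_1-\omega_2)(\omega_1-\omega_3)(\omega_2-\omega_3)}{(\omega_1+\omega_2)(\omega_1+\omega_3)(\omega_2+\omega_3)}.$$

Inside $\Gamma$ we have $\omega_1<\omega_3<\omega_2$, so both expressions are positive. Green's theorem gives $\oint_\Gamma q\cdot dh>0$ and $-\oint_\Gamma r\cdot dh>0$. For the weighted step, $\oint_\Gamma a\cdot dh=0$. By continuity there is $c>0$ such that, for all small $\eta_e$, we have $\oint_\Gamma a\cdot dh\ge0$ and each cycle increases $R$ by at least $c$. Neither $c$ nor the range of $\eta_e$ depends on $k$ or $Y$.

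Choose $k$ with $ck-3>2A$, and set $Y=2+k$, which exceeds every $s_i$ along the schedule. After the schedule, append two samples $(x_t,0)$ for each sample $(x_t,y_t)$ already presented. Since $|v-y|+2|v|>|y|$ for $v\ne0$, the zero function is optimal, and $C=0$. The appended rounds contribute nonnegative regret. Hence
$$\liminf_{\eta\to0}\eta\,\mathrm{Reg}_T\ge ck-3>2A .$$

On the other hand, $\eta T\le3(30+k)/\lambda$. Fix $\eta_e$ so small that $3\eta_e(30+k)/\lambda\le1$. Then $\eta$ times the right side of (8) has limit superior at most $2A$. This proves (8) for small $\eta$.

### C.5. Case (ii)

Now $a=r=q=(1-\eta_e)\bar w+\eta_e/3$. This is the gradient of
$$(1-\eta_e)\ln\sum_ne^{h_n}+\frac{\eta_e}3\sum_nh_n .$$
So each cycle returns $s$ and $R$ to their starting values. Thus $s_i^2/2\le1.08$ throughout, and we can take $Y=2$ and $\lambda=1/6$. No samples are appended. Each $f_n^*$ has the form $s\,\kappa_n(\cdot,0)$ with $|s|\le2$, so $C\le2$.

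Compare with $f=-2\chi_1$. Its average loss in a block of type $(i,u)$ is $\frac13+\frac u3\mathbf 1\{i=1\}$. By (13), its advantage over the zero function during one cycle, multiplied by $\eta$, tends to $-2\oint dh_1/s_1$.

This quantity is positive. In each of $\Gamma$ and $\Gamma'$, the coordinate $h_1$ crosses an interval and then crosses back, and $s_1$ is unchanged between the crossings. The second crossing has smaller $h_2$, and hence larger $q_1$. It is the increasing crossing in $\Gamma$ and the decreasing crossing in $\Gamma'$. Integrate $d(s_1^2/2)=q_1\,dh_1$ from the turning point. In both squares, at each interior value of $h_1$, this shows that $s_1$ is larger on the increasing crossing. Hence $\oint dh_1/s_1<0$.

By continuity, the advantage per cycle is at least some $c>0$ for all $\eta_e\in[0,\frac12]$. The initial moves cost $f$ at most $\frac13\cdot10/\lambda=20$ relative to the zero function, and the final value of $R$ is at least $-3$. Therefore
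$$\liminf_{\eta\to0}\eta\,\mathrm{Reg}_T\ge ck-23 .$$

Meanwhile, $\eta$ times the right side of (8) has limit superior at most
$$A+6A\eta_e(30+k)+4H(\eta_e).$$
Choose $\eta_e\le\frac12$ with $6A\eta_e<c$, then $k$ large, and finally $\eta$ small. This gives (8). ∎
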